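# When do strongly consistent autoregressive predictors exist? Exact criteria in Banach and Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Summary.** We study almost sure prediction of an autoregressive process of order one when the autocorrelation operator is only known to be stable. In every separable Banach space $B$ we construct one predictor, without tuning parameters, for bounded innovations. It is strongly consistent whenever new innovations eventually lie close to a fixed multiple of the absolutely convex hull of the earlier ones. If $B$ contains $c_0$, as $\mathcal C([0,1])$ does, this condition is also necessary, up to an arbitrarily small compactly supported perturbation of the noise. In Hilbert spaces we prove that the exact criterion, in the same sense, is a strictly weaker spectral condition. The first predictor is also strongly consistent for every Gaussian autoregressive process of order one in every separable Banach space.

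## 1. Introduction

The autoregressive model $X_n=\rho X_{n-1}+\varepsilon_n$ is the basic tool for forecasting functional data. Its theory, in Hilbert spaces (ARH(1)) and Banach spaces (ARB(1)), is set out in the monograph by Bosq [2000]. A central aim is a *strongly consistent* predictor, whose distance from the conditional mean $\rho X_n$ tends to zero almost surely (a.s.). No such predictor exists for the class of all stationary ergodic sequences [Bailey, 1976; Ryabko, 1988], so the structure of the model has to be used.

In Hilbert spaces, Bosq [2000] obtains strong consistency for Hilbert–Schmidt operators, under conditions on the gaps between covariance eigenvalues. Hörmann and Kidziński [2015] allow bounded operators, with convergence in probability. Caponera and Panaretos [2022] give estimation rates, and Mas and Roche [2026] give minimax mean-square prediction rates, under regularity conditions on $\rho$.

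Banach spaces have been handled by passing to a Hilbert space. Bosq [2000] treats kernel operators on $\mathcal C([0,1])$. Labbas and Mourid [2002] work in the weaker Hilbert norm of Kuelbs [1970]. The closest work is Ruiz-Medina and Álvarez-Liébana [2019], who seek consistency in the norm of an abstract space $B$. They assume that the process is bounded, that $\rho$ is the uniform limit of certain finite-rank operators, and that spectral and embedding conditions hold. (In the arXiv version, their Assumption A5 asks an orthonormal system to be square summable in a stronger norm, so as printed it admits only finitely many eigenvectors.)

These strong consistency theorems give sufficient conditions for particular estimators. This paper asks when *any* strongly consistent predictor exists, with no restriction on $\rho$ beyond stability. For bounded innovations the answer is as follows.

* In every separable Banach space, a convex hull condition on the innovation law is sufficient (Theorem 5.1). It is necessary when the space contains $c_0$ (Theorem 5.2).
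* In a Hilbert space, the criterion concerns the last eigenvalue needed to reconstruct an innovation to a given accuracy. Its reciprocal must have finite mean (Theorem 5.3).

Necessity means that, if the condition fails, adding an arbitrarily small, independent, compactly supported noise defeats every predictor, even one that knows the resulting innovation law. Both conditions are preserved by such additions. Theorem 5.1 also covers some unbounded laws, including all Gaussian ones (Corollary 6.1).

Several tools are borrowed. Representing a target as a weighted sum of regressors is the idea of balancing weights [Athey et al., 2018]. Our Hilbert space recursion is related to Blackwell [1956] and to the adapted weights of Deshpande et al. [2018]. The accuracy is selected by the method of Lepski [1990]. Hiding random parameters at rarely visited points is standard in universal learning [Bousquet et al., 2021].

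Section 2 fixes notation. The assumptions and lemmas are stated in Section 3, and the lemmas are proved in Section 4. Section 5 contains the predictors and the main theorems. Examples follow in Section 6, and final comments in Section 7.

## 2. Preliminaries

Let $B$ be a real separable Banach space. An *innovation law* $\nu$ is a centred Borel probability on $B$ with finite eighth moment. An operator $\rho\in\mathcal L(B)$ is *stable* if $\|\rho^{j_0}\|<1$ for some $j_0$, so that $\|\rho^j\|$ decays geometrically. For independent $\varepsilon_n$ with law $\nu$, the ARB(1) process is
$$X_n=\rho X_{n-1}+\varepsilon_n=\sum_{j\ge0}\rho^j\varepsilon_{n-j},\qquad n\in\mathbb Z .$$
Its marginal law is $\mu$, and its covariance operator is $CF=\mathrm E\{F(X_0)X_0\}$, $F\in B^*$.

Let $B_0$ be the closure of the range of $C$. It is the common kernel of countably many functionals $F$, each with $\mathrm EF(X_0)^2=F(CF)=0$. Hence $X_n\in B_0$ a.s. Put $K=\max(1,\|\rho|_{B_0}\|)$.

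A *predictor* is a sequence of Borel maps $\pi_n:B^n\to B$. It is *strongly consistent for* $(\rho,\nu)$ if
$$\|\pi_n(X_1,\dots,X_n)-\rho X_n\|\to0\quad\text{a.s.}$$
The law $\nu$ is *predictable* if some predictor, which may depend on $\nu$, is strongly consistent for every stable $\rho$. A *perturbation* is a centred law $\kappa$ with compact support. The point mass at zero is allowed.

Write $\operatorname{aco}(z_1,\dots,z_t)=\{\sum w_iz_i:\|w\|_1\le1\}$. The points $z_1,\dots,z_t$ *$(\eta,M)$-cover* $x$ if $x$ is at distance at most $\eta$ from $M\operatorname{aco}(z_1,\dots,z_t)$.

For a law $Q$, the *cover time* $\tau(x)=\tau^Q_{\eta,M}(x)$ is the least $t\ge1$ such that $t$ independent draws from $Q$ cover $x$ with probability at least $1/2$. It is infinite if there is no such $t$. Splitting the draws into groups gives
$$\mathcal P(t\text{ draws do not cover }x)\le2^{-\lfloor t/\tau(x)\rfloor}\le 2\tau(x)/t.\tag{1}$$

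We use three classical facts. The letter $c$ denotes constants that may change from line to line.

**(F1)** Martingale differences in a Hilbert space satisfy $\mathrm E\|\sum d_i\|^8\le c\,\mathrm E(\sum\|d_i\|^2)^4$ [Burkholder, 1988].

**(F2)** Let $Q$ be centred Gaussian, with reproducing kernel norm $|\cdot|$, and let $A$ be a closed ball about zero of positive radius. Then $Q(A)>0$ and
$$Q(A+h)\ge e^{-|h|^2/2}Q(A),\qquad Q(A+\{|h|\le s\})\ge\Phi\big(\Phi^{-1}(Q(A))+s\big),$$
where $\Phi$ is the standard normal distribution function [Ledoux, 1996].

**(F3)** A $d\times d'$ standard Gaussian matrix with $d'\le d$ has norm greater than $3\sqrt d$ with probability at most $e^{-d/2}$ [Davidson and Szarek, 2001].

## 3. Main assumptions and preliminary results

**Assumption A1.** $\|\varepsilon_0\|$ is a.s. bounded.

Equivalently, $\|X_0\|$ is a.s. bounded. We write $R\ge1$ for a common bound.

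**Assumption A2 (hull condition).** For every $\eta>0$ there is $M\ge1$ such that, a.s., $\varepsilon_n$ is $(\eta,M)$-covered by $\varepsilon_0,\dots,\varepsilon_{n-1}$ for all but finitely many $n$.

For unbounded processes, the next assumption replaces A1–A2.

**Assumption A3.** For every $\eta>0$ there are $M\ge1$ and $p\in(1,2]$ with $\int(\tau^\mu_{\eta,M})^p\,d\mu<\infty$.

If $B$ is a Hilbert space, let $\lambda_1\ge\lambda_2\ge\dots>0$ be the nonzero eigenvalues of the covariance operator of $\nu$, with orthonormal eigenvectors $\phi_j$. Put
$$J_\eta(x)=\min\Big\{k\ge1:\sum_{j>k}\langle x,\phi_j\rangle^2\le\eta^2\Big\}.$$

**Assumption A4 (spectral condition).** $\mathrm E\{1/\lambda_{J_\eta(\varepsilon_0)}\}<\infty$ for every $\eta>0$.

**Remark 3.1.** Assumptions A1, A2 and A4 do not involve $\rho$. The hull condition passes to bounded linear images. It holds for compactly supported laws, because only finitely many terms of a sequence in a compact set are farther than $\eta$ from all their predecessors. Such laws also satisfy A4, because $J_\eta$ is bounded on compact sets.

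**Lemma 3.1.** *A law $Q$ satisfies the hull condition if and only if, for every $\eta>0$, there is $M$ with $\int\tau^Q_{\eta,M}\,dQ<\infty$.*

**Lemma 3.2.** *Let $U_i$ be i.i.d. and centred in $B$, with finite eighth moment. Let $\zeta=\sum w_iU_i$ be a finite sum with nonrandom weights.*

*(i) For each $M$, $\mathrm E\|\zeta\|\to0$ as $\|w\|_2\to0$, uniformly over $\|w\|_1\le M$.*

*(ii) $\mathrm E\big|\|\zeta\|-\mathrm E\|\zeta\|\big|^8\le c\|w\|_2^8$.*

**Lemma 3.3.** *Under A1–A2, the hull condition holds for $\mu$, and for $\nu*\kappa$ whenever $\kappa$ is a perturbation.*

The next lemma reduces the problem to prediction at a fixed accuracy. From now on $\theta$ is uniform on $[1,2]$ and independent of the process.

**Lemma 3.4.** *Let $\pi^\eta$, $\eta\in\{2^{-j}:j\ge1\}$, be predictors that may use $\theta$. There is a nonrandomized predictor, built from them alone, that is strongly consistent for every $(\rho,\nu)$ such that*
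$$\limsup_n\|\pi_n^\eta-\rho X_n\|\le5K\eta\quad\text{a.s., for every }\eta.\tag{2}$$

**Lemma 3.5.** *Let $B$ be a Hilbert space and let $\nu$ satisfy A1 and A4. Let $X$ be driven by $\nu*\kappa$, where $\kappa$ is a perturbation. For every $\delta>0$ there are $L\ge1$ and a nonnegative $g\in L^2(\mu)$ such that, for $\mu$-almost every $x$,*
$$\langle v,x\rangle\le\delta\|v\|+g(x)\langle v,\Gamma v\rangle^{1/2}\quad\text{for all }v\in B,\tag{3}$$
*where $\Gamma$ is the covariance operator of $X_L-\rho^LX_0$.*

The last two lemmas show that, when a criterion fails, some innovation is large in a direction where all earlier ones were small.

**Lemma 3.6.** *Suppose that A1 holds and A2 fails. There is $\eta>0$ with the following property. Given a finite-dimensional subspace $E$, a number $\sigma>0$ and an integer $r\ge1$, there are an integer $n^*$ and a finite set $\mathcal F$ of functionals of norm at most one vanishing on $E$, such that with probability at least $1-2^{-r}$ some $n\in[r,n^*]$ and $f\in\mathcal F$ satisfy*
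$$f(\varepsilon_n)>\eta,\qquad\max_{0\le i<n}|f(\varepsilon_i)|<\sigma/2.\tag{4}$$

**Lemma 3.7.** *Let $B$ be a Hilbert space and suppose that A4 fails at $\eta$. Given integers $a,r\ge1$ and $\sigma>0$, there is $b>a$ such that, with probability at least $1/2$, some $n\ge r$ and some unit vector $v\in\operatorname{span}(\phi_a,\dots,\phi_b)$ satisfy*
$$\langle v,\varepsilon_n\rangle>\eta,\qquad\sum_{0\le i<n}\langle v,\varepsilon_i\rangle^2\le\sigma^2.\tag{5}$$

## 4. Proofs of Lemmas

### Proof of Lemma 3.1

Fix $\eta$ and $M$. Let $\mathcal N$ count the terms of an i.i.d. sequence from $Q$ that are not covered by their predecessors. Then
$$\mathrm E\mathcal N=\int\sum_{t\ge0}\mathcal P(t\text{ draws do not cover }x)\,Q(dx).$$
By the definition of $\tau$ and by (1), the integrand lies between $(\tau(x)-1)/2$ and $2\tau(x)$.

It remains to show that $\mathcal N<\infty$ a.s. implies $\mathrm E\mathcal N<\infty$. The time of the $a$-th uncovered term is a stopping time. A later uncovered term remains uncovered when all terms up to that time are deleted. Hence $\mathcal P(\mathcal N\ge a+b)\le\mathcal P(\mathcal N\ge a)\mathcal P(\mathcal N\ge b)$, and an a.s. finite $\mathcal N$ has a geometric tail. ∎

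### Proof of Lemma 3.2

Approximate $U_1$ within $\delta$ in $L^1$ by a centred, finitely valued function of $U_1$. This gives $\mathrm E\|\zeta\|\le M\delta+c_\delta\|w\|_2$, which proves (i).

As observed by Yurinskii [1974], the Doob martingale differences of $\|\zeta\|$ are bounded by $|w_i|(\|U_i\|+\mathrm E\|U_i\|)$. Fact (F1) and Minkowski's inequality give (ii). ∎

### Proof of Lemma 3.3

By Remark 3.1, both laws are those of sums $V=\sum_{j\ge0}V^{(j)}$ of independent centred terms, each satisfying the hull condition, with $\sum_j\operatorname{ess\,sup}\|V^{(j)}\|<\infty$.

Given $\eta$, choose $L$ so that the tail of this series from $j=L$ is at most $\eta/3$. Put $\eta'=\eta/(3L)$. Choose $M$ so that the $(\eta',M)$ cover time $\tau_j$ of the law of $V^{(j)}$ is integrable for every $j<L$.

Fix $j<L$ and a point $v$ with $\tau_j(v)<\infty$. Take $s$ groups of $s\tau_j(v)$ independent copies $V_i$ of $V$. Except with probability $s2^{-s}$, the $j$-th components in each group cover $v$. Averaging the $s$ covers gives weights with
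$$\Big\|v-\sum w_iV_i^{(j)}\Big\|\le\eta',\qquad\|w\|_1\le M,\qquad\|w\|_2\le M/\sqrt s.$$
The weights depend only on the $j$-th components. By Lemma 3.2(i), $\|\sum w_i(V_i-V_i^{(j)})\|\le\eta'$ with probability tending to one as $s\to\infty$, uniformly in $v$.

Fix $s$ so that the total failure probability is at most $1/(2L)$ for each $j$. Adding the $L$ covers yields
$$\tau_{\eta,LM}(V)\le s^2\sum_{j<L}\tau_j(V^{(j)})\quad\text{a.s.}$$
Lemma 3.1 completes the proof. ∎

### Proof of Lemma 3.4

We first estimate $K$. Let $(F_a)$ be weak-star dense in the unit ball of $B^*$. Put $C_nF=n^{-1}\sum_{i=1}^{n-1}F(X_i)X_i$ and $D_nF=n^{-1}\sum_{i=1}^{n-1}F(X_i)X_{i+1}$, and set
$$K_n=1\vee\max_{a,b\le\ln n}\frac{|F_b(D_nF_a)|}{\|C_nF_a\|+n^{-1/4}}.$$
The quantity $F_b(D_nF_a-\rho C_nF_a)=n^{-1}\sum F_a(X_i)F_b(\varepsilon_{i+1})$ has eighth moment at most $cn^{-4}$, by (F1). By Borel–Cantelli, a.s. for large $n$ it is at most $n^{-1/4}$ in absolute value for all $a,b\le\ln n$. Thus $K_n\le K$ eventually.

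The ergodic theorem gives $\liminf K_n\ge|F_b(\rho CF_a)|/\|CF_a\|$ whenever $CF_a\ne0$. By dominated convergence, the multiples of the vectors $CF_a$ are dense in $B_0$. Hence $K_n\to K$ a.s.

Write $\pi_{n,j}$ for $\pi_n^\eta$ with $\eta=2^{-j}$. Let $j_n$ be the largest $j\le n$ such that $\|\pi_{n,j}-\pi_{n,i}\|\le11K_n2^{-i}$ for all $i\le j$. Put $\tilde\pi_n=\pi_{n,j_n}$. Under (2), each fixed $j$ eventually passes this test. So $j_n\ge j$ eventually, and $\limsup\|\tilde\pi_n-\rho X_n\|\le16K2^{-j}$. As $j$ is arbitrary, the limit is zero.

To remove $\theta$, put $\Psi_n(y)=\int_1^2(1\wedge\|\tilde\pi_n(\theta)-y\|)\,d\theta$. Let $\pi_n$ be the first term of a fixed dense sequence in $B$ at which $\Psi_n\le\inf\Psi_n+1/n$. Then
$$1\wedge\|\pi_n-\rho X_n\|\le2\Psi_n(\rho X_n)+1/n\to0\quad\text{a.s.},$$
by Fubini's theorem and dominated convergence. ∎

### Proof of Lemma 3.5

Let $\varepsilon$ have law $\nu$ and covariance operator $C_\varepsilon$. Splitting its eigenvector expansion at $J_{\delta'}(\varepsilon)$ gives, a.s. and for all $v$,
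$$\langle v,\varepsilon\rangle\le\delta'\|v\|+\|\varepsilon\|\,\lambda_{J_{\delta'}(\varepsilon)}^{-1/2}\langle v,C_\varepsilon v\rangle^{1/2}.$$
The random coefficient is square integrable by A1 and A4. The same statement holds for $\kappa$, by Remark 3.1.

Write $X_0=\sum_j\rho^j(\varepsilon_{-j}+\xi_{-j})$, where the $\xi_i$ have law $\kappa$. Choose $L$ so that the terms with $j\ge L$ have total norm at most $\delta/2$. Put $\delta'=\delta/(4\sum_j\|\rho^j\|)$. Apply the last display, with $\rho^{*j}v$ in place of $v$, to each of the other $2L$ terms. Each term has covariance at most $\Gamma$, so summing gives (3) at $x=X_0$ with a square integrable coefficient. Take $g(x)$ to be the least admissible coefficient. ∎

### Proof of Lemma 3.6

Let A2 fail at $3\eta$, and put $H_n=\operatorname{aco}(\varepsilon_0,\dots,\varepsilon_{n-1})$. We claim that, for all $E$ and $M$, a.s.
$$\operatorname{dist}(\varepsilon_n,E+MH_n)>\eta\quad\text{infinitely often}.\tag{6}$$
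Where (6) fails, we have $\varepsilon_n=u_n+h_n+r_n$ for large $n$, with $u_n\in E$, $h_n\in MH_n$ and $\|r_n\|\le\eta$. The $u_n$ are bounded in $E$, so all but finitely many are within $\eta$ of an earlier $u_{n'}$. For these $n$,
$$\|\varepsilon_n-(h_n+\varepsilon_{n'}-h_{n'})\|\le3\eta .$$
Thus $\varepsilon_n$ is eventually $(3\eta,2M+1)$-covered by its predecessors. This does not happen a.s., so (6) has positive probability. The Hewitt–Savage law proves the claim.

Take $M=2R/\sigma$. At each time in (6), the Hahn–Banach theorem gives $f$ of norm at most one, vanishing on $E$, with
$$R\ge f(\varepsilon_n)>\eta+M\max_{i<n}|f(\varepsilon_i)|.$$
This implies (4). Since (4) is a weak-star open condition, $f$ can be taken from a fixed countable weak-star dense subset of the unit ball of $E^\perp$. A sufficiently large finite part of that set, and a sufficiently large $n^*$, give the result. ∎

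### Proof of Lemma 3.7

Write $J_n=J_\eta(\varepsilon_n)$. The independent events $A_n=\{n\lambda_{J_n}\le\sigma^2/8\}$ have probabilities that decrease to zero and are not summable. Choose $n_0\ge r$ with $\mathcal P(A_{n_0})\le1/2$ and $n_0\lambda_a>\sigma^2/8$. Let $T$ be the first $n\ge n_0$ at which $A_n$ occurs. It is a.s. finite.

We have $J_T>a$, and minimality of $J_T$ gives $\sum_{j\ge J_T}\langle\varepsilon_T,\phi_j\rangle^2>\eta^2$. Choose $b$ so that, with probability at least $3/4$, the projection of $\varepsilon_T$ on $\operatorname{span}(\phi_{J_T},\dots,\phi_b)$ has norm greater than $\eta$. Let $v$ be the normalized projection on this event, and zero otherwise.

Given $T$ and $\varepsilon_T$, each earlier innovation has law at most $2\nu$. The conditional mean of $\sum_{0\le i<T}\langle v,\varepsilon_i\rangle^2$ is therefore at most $2T\lambda_{J_T}\le\sigma^2/4$. Markov's inequality finishes the proof. ∎

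## 5. ARB(1) prediction. Existence and non-existence results

### 5.1 A predictor for abstract Banach spaces

If $X_n$ is close to $\sum w_iX_i$, it is natural to predict with $\sum w_iX_{i+1}$. The difficulty is that the weights depend on the noise they are meant to average. Using only widely spaced observations would remove this dependence, but would lose a logarithmic factor of the sample, which A2 does not allow. We therefore supplement a widely spaced sample with the few observations that it fails to cover.

Fix $n$ and $\eta$. Put $x=X_n$, $N=\lfloor n/2\rfloor$ and $k=\lceil\ln^2n\rceil$. A *candidate* is a triple of integers $(m,q,L)$, where $m\le\sqrt n$ is a power of two, called the *level*, and $1\le q,L\le\ln m$. Put $t=\lfloor N/(8km)\rfloor$ and $h=\lfloor k/L\rfloor$, and discard the candidate if $t=0$.

1. **Cells.** Cut $\{1,\dots,N\}$ into cells $(s,s+2k]$, $s=0,2k,\dots$. The *active times* of a cell are $s+k+jL$, $0\le j<h$. Form $2m$ disjoint groups, each consisting of $t$ *pilot* cells and $t$ *scanning* cells.

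2. **Selection.** In a pilot cell $b$, let $T_b$ be the first active time. For each group, let $W$ be $L$ times the absolutely convex hull of its pilot values $X_{T_b}$. An active time $i$ in a scanning cell of that group is *flagged* if $\operatorname{dist}(X_i,W)>\theta/q$. In a scanning cell, let $T_b$ be the first flagged time, or the last active time if none is flagged. Put $Z_b=X_{T_b}$ for every cell.

3. **Weights.** In each group, let $w$ minimize
$$\Big\|x-\sum_bw_bZ_b\Big\|+\frac{\|w\|_2^2}{n}\quad\text{subject to }\|w\|_1\le L^2.\tag{7}$$

4. **Test.** Summing over the cells of the first $m$ groups, put
$$z=\frac1m\sum w_bZ_b,\qquad y=\frac1m\sum w_bX_{T_b+1}.$$
Define $z'$ and $y'$ likewise from the other $m$ groups. *Accept* the candidate if $\|z-x\|$, $\|z'-x\|$ and $\|y-y'\|$ are all at most $\eta$.

Let $\pi_n^\eta$ be the value $y$ of an accepted candidate of highest level, with ties broken in a fixed order. Put $\pi_n^\eta=0$ if none is accepted. Let $\pi$ be the predictor supplied by Lemma 3.4. It depends on neither $\rho$ nor $\nu$.

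**Theorem 5.1.** *Let $B$ be any separable Banach space and $\rho$ any stable operator. Under A1–A2, or under A3, the predictor $\pi$ is strongly consistent.*

*Proof.* We verify (2). Fix $\eta$ and put $\delta=\eta/(12K)$. Throughout, $n$ is large, so that $t\ge n/(20km)$ and $th\ge n/(40Lm)$. Write $y=\rho z+\zeta$ and $y'=\rho z'+\zeta'$, where $\zeta=m^{-1}\sum w_b\varepsilon_{T_b+1}$ and $\zeta'$ is its analogue.

**Step 1: independent cells.** Take variables $X'_s$ with law $\mu$, independent of each other and of everything else. For $i$ in the cell $(s,s+2k]$, put
$$X_i^\circ=X_i+\rho^{i-s}(X'_s-X_s),\qquad\text{and put}\qquad x^\circ=X_n+\rho^{n-N}(X'_N-X_N).$$
The modified cells are independent stationary segments, and $x^\circ$ has law $\mu$ and is independent of them. A circle will mark quantities computed from the modified data.

At active times, and for the target $x$, the modifications have mean norm at most $ce^{-k/c}$. So a.s., for large $n$, they are all at most $n^{-20}$. The distances used for flagging then change by at most $(1+L)n^{-20}$. The modified distances are independent of $\theta$, and there are at most $n^2$ of them over all candidates. By Borel–Cantelli, a.s. for large $n$ none is that close to its threshold $\theta/q$. Then $T_b=T_b^\circ$ for all cells and all candidates.

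The two versions of (7) now differ by at most $(1+L^2)n^{-20}$. Strong convexity gives $\|w-w^\circ\|_2^2\le(1+L^2)n^{-19}$, so $\|w-w^\circ\|_1\le n^{-8}$. Also $\max_{1\le i\le n}(\|X_i\|+\|\varepsilon_i\|)\le n$ eventually. Thus, a.s., each of $x,z,z',\zeta,\zeta'$ differs from its modified version by $o(1)$, uniformly over candidates.

**Step 2: accepted candidates are accurate.** For a fixed candidate, let $\mathcal G$ be generated by $\theta$, $x^\circ$ and all the $Z_b^\circ$. The variables $\varepsilon_{T_b^\circ+1}$ are i.i.d. with law $\nu$ and independent of $\mathcal G$. To see this, condition on $\theta$, $x^\circ$ and the pilot values. The cells remain independent. In each cell, $T_b^\circ$ is a stopping time and $T_b^\circ+1$ belongs to the cell.

The weights $w_b^\circ/m$ are $\mathcal G$-measurable. Over all $2m$ groups, they have $\ell^1$ norm at most $2L^2$ and $\ell^2$ norm at most $L^2\sqrt{2/m}$.

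Call level $m$ *faulty* if, for some candidate of that level, $\|\zeta^\circ\|$ or $\|\zeta^\circ-\zeta'^\circ\|$ differs from its conditional mean given $\mathcal G$ by more than $\delta$. By Lemma 3.2(ii),
$$\mathcal P(\text{level }m\text{ is faulty}\mid x^\circ)\le c(\ln m)^{18}m^{-4}\le cm^{-3}.\tag{8}$$
Jensen's inequality gives $\mathrm E(\|\zeta^\circ\|\mid\mathcal G)\le\mathrm E(\|\zeta^\circ-\zeta'^\circ\|\mid\mathcal G)$. An accepted candidate satisfies $\|\zeta-\zeta'\|\le\eta+2K\eta$. If its level is not faulty, it follows that
$$\|y-\rho x\|\le K\eta+\|\zeta\|\le4K\eta+2\delta+o(1)\le5K\eta+o(1).\tag{9}$$

**Step 3: some candidate represents the target.** Choose $M$ so that $\tau=\tau^\mu_{\delta,M}$ belongs to $L^1(\mu)$ under A1–A2 (Lemmas 3.1 and 3.3), or to $L^p(\mu)$ under A3. Put
$$\Lambda_n=\frac{c_0n}{\tau(x^\circ)}\ \text{ under A1–A2},\qquad\Lambda_n=\frac{c_0n}{k^2\tau(x^\circ)}\ \text{ under A3}.$$
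We claim that there are fixed $q,L,c_0,m_1$ such that, for $m_1\le m\le\sqrt n\wedge\Lambda_n$, the candidate $(m,q,L)$ satisfies
$$\mathcal P\big(\|z^\circ-x^\circ\|\vee\|z'^\circ-x^\circ\|>4\delta\mid x^\circ\big)\le cm^{-3}.\tag{10}$$
We always take $m_1\ge e^{q\vee L}$. The *residual* of a group is the first term of (7) at the minimizer, for the modified data.

Under A3, take $q=1$, $L\ge M$ and $c_0=1/20$. Then $t\ge k\tau(x^\circ)$. By (1), the pilot values of every group cover $x^\circ$, except with probability $2m2^{-k}\le cm^{-3}$. All residuals are then at most $\delta+L^4/n$, which gives (10).

Under A1–A2, take $q\ge3M/\delta$. Then take $L\ge M$ so large that $2R\|\rho^L\|\le1/(2q)$ and $\tau^\mu_{1/(2q),L}$ is integrable. Condition on $x^\circ$ and $\theta$, and consider one group. To each of its $th$ active scanning times $i$ attach
$$V_i=\sum_{j<L}\rho^j\varepsilon_{i-j}+\rho^LX_i'',$$
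where the $X_i''$ are new independent variables with law $\mu$. The $V_i$ are i.i.d. with law $\mu$, they are independent of the pilot values, and $\|V_i-X_i^\circ\|\le1/(2q)$. Consider two events.

*(a) The $V_i$ form a $(\delta,M)$-cover of $x^\circ$.* By (1), this fails with probability at most $2\tau(x^\circ)/(th)\le80Lc_0$. Choose $c_0$ so that this is at most $\delta/(4R)$.

*(b) No cell contains two flagged times.* A flagged time has $\operatorname{dist}(V_i,W^\circ)>1/(2q)$. Let $\beta$ be the probability of this inequality given the pilot values. By (1) and the choice of $L$, $\mathrm E\beta\le c/t$. So (b) fails with probability at most
$$\mathrm E(1\wedge th^2\beta^2)\le\sqrt t\,h\,\mathrm E\beta\le ck/\sqrt t.$$
This tends to zero uniformly over $m\le\sqrt n$, and is at most $\delta/(4R)$ for large $n$.

Under (b), every flagged observation is one of the $Z_b^\circ$, while every unflagged one is within $2/q$ of $W^\circ$. Hence each $V_i$ is within $3/q$ of $L\operatorname{aco}(Z_b^\circ)$. If (a) also holds, the $Z_b^\circ$ form a $(2\delta,L^2)$-cover of $x^\circ$. The residual is then at most $2\delta+L^4/n\le3\delta$.

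Thus the residual exceeds $3\delta$ with probability at most $\delta/(2R)$. It never exceeds $R$, since $w=0$ is feasible. The groups are conditionally independent. By Hoeffding's inequality, except with probability $2e^{-m\delta^2/(2R^2)}$, at most a fraction $\delta/R$ of the groups in either half have residual above $3\delta$. This proves (10).

By Lemma 3.2(i), we may enlarge $m_1$ so that $\mathrm E(\|\zeta^\circ-\zeta'^\circ\|\mid\mathcal G)\le\delta$ for this candidate. Suppose that the event in (10) does not occur and level $m$ is not faulty. Then $\|z-x\|$ and $\|z'-x\|$ are at most $4\delta+o(1)$, and
$$\|y-y'\|\le8K\delta+2\delta+o(1)<\eta .$$
So the candidate is accepted.

**Step 4: summation.** Call time $n$ *bad* if $\sqrt n\wedge\Lambda_n<2m_1$. Otherwise, let $m_n$ be the largest power of two not exceeding $\sqrt n\wedge\Lambda_n$. In that case call $n$ bad if some level $m\ge m_n$ is faulty, or if the event in (10) occurs at level $m_n$. By (8) and (10),
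$$\mathcal P(n\text{ is bad})\le cn^{-3/2}+c\,\mathrm E(1\wedge\Lambda_n^{-3}).$$
Recall that $x^\circ$ has law $\mu$ for every $n$. Under A1–A2 the bound is summable, because $\sum_n1\wedge(\tau/n)^3\le2\tau$. Under A3 it is summable, because $1\wedge u^3\le u^p$ and $\sum_n(k^2/n)^p<\infty$.

Hence a.s., for large $n$, some candidate is accepted and the highest accepted level is not faulty. Inequality (9) gives (2). ∎

### 5.2 The exact criterion in spaces containing $c_0$

**Theorem 5.2.** *Let $B$ contain an isomorphic copy of $c_0$, and let $\nu$ satisfy A1. The following are equivalent.*

*(i) $\nu$ satisfies the hull condition A2.*

*(ii) The predictor $\pi$ is strongly consistent for $(\rho,\nu*\kappa)$, for every stable $\rho$ and every perturbation $\kappa$.*

*(iii) $\nu*\kappa$ is predictable for every perturbation $\kappa$.*

*If A2 fails, then in any ball about zero there is a perturbation $\kappa$ such that every predictor fails with probability one for some $(\rho,\nu*\kappa)$ with $\rho^2=0$ and $\|\rho\|\le1/2$.*

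*Proof.* Lemma 3.3 and Theorem 5.1 show that (i) implies (ii), and (ii) implies (iii). It remains to prove the last assertion.

Choose vectors $e_j$ and $\gamma>0$ such that
$$\gamma\max|a_j|\le\Big\|\sum a_je_j\Big\|\le\tfrac12\max|a_j|.\tag{11}$$
A *block* is a finite combination of the $e_j$ whose largest coefficient has modulus one. Disjointly supported blocks also satisfy (11). Any finite set of functionals annihilates blocks supported arbitrarily far out.

Take $\eta$ from Lemma 3.6. Put $\sigma_r=2^{-r}\sigma$, with $\sigma>0$ as small as desired. At stage $r$, let $E_r$ be spanned by the first $r$ terms of a dense sequence in $B$ and by all blocks already chosen. Apply Lemma 3.6 to $E_r,\sigma_r,r$, obtaining $\mathcal F_r$ and $n_r^*$. Choose $d_r$ with $(1-2^{-n_r^*-1})^{d_r}\le2^{-r}$. For each index $\alpha=(r,f,j)$, with $f\in\mathcal F_r$ and $1\le j\le d_r$, choose a new disjoint block $v_\alpha$ annihilated by $\mathcal F_1\cup\dots\cup\mathcal F_r$.

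In this way every chosen functional annihilates every chosen block. For signs $\omega_\alpha$ and independent $U_\alpha$ uniform on $[-1,1]$, put
$$\rho_\omega x=\sum_{\alpha=(r,f,j)}\omega_\alpha f(x)v_\alpha,\qquad\xi=\sum_{\alpha=(r,f,j)}\sigma_rU_\alpha v_\alpha .$$
The first series converges because $|f(x)|\le\operatorname{dist}(x,E_r)\to0$. We have $\|\rho_\omega\|\le1/2$, $\rho_\omega^2=0$ and $\rho_\omega\xi=0$. The law $\kappa$ of $\xi$ is a perturbation supported in the ball of radius $\sigma$. With independent copies $\xi_n$, the process driven by $\nu*\kappa$ satisfies
$$X_n=\varepsilon_n+\xi_n+\rho_\omega\varepsilon_{n-1},\qquad\rho_\omega X_n=\rho_\omega\varepsilon_n.\tag{12}$$

Draw the signs independently and uniformly. Condition on the whole sequence $(\varepsilon_i)$, and suppose that $(n,f)$ satisfies (4) at stage $r$. The data $X_1,\dots,X_n$ are a function of the coefficients of $\xi_i+\rho_\omega\varepsilon_{i-1}$, $1\le i\le n$, and these are independent across indices $\alpha$. For $\alpha=(r,f,j)$ they are
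$$Y_{\alpha,i}=\omega_\alpha f(\varepsilon_{i-1})+\sigma_rU_{\alpha,i}.$$
Call such an index *blind* if $|Y_{\alpha,i}|\le\sigma_r/2$ for all $i\le n$. By (4), the density of $Y_{\alpha,i}$ equals $1/(2\sigma_r)$ on that interval for either sign. So each of these $d_r$ indices is blind with probability $2^{-n}$. Given all the coefficients, the signs at blind indices are still independent and uniform.

By (4) and (11), a point within $\gamma\eta$ of $\rho_\omega\varepsilon_n$ determines all $d_r$ signs. Any predictor therefore achieves this accuracy at time $n$ with conditional probability at most
$$\mathrm E\,2^{-\#\{\text{blind indices}\}}=(1-2^{-n-1})^{d_r}\le2^{-r}.$$
Thus, with probability at least $1-2^{1-r}$, its error exceeds $\gamma\eta$ at some time $n\ge r$. Its error therefore exceeds $\gamma\eta$ infinitely often a.s. By Fubini's theorem, this holds for almost every fixed $\omega$. ∎

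### 5.3 The exact criterion in Hilbert spaces

Let $B$ be a Hilbert space, and keep $x=X_n$ and $N=\lfloor n/2\rfloor$. A candidate is now a pair $(m,L)$, with $m\le\sqrt n$ a power of two and $1\le L\le\ln m$. Put $t=\lfloor(N-1)/L\rfloor$ and $S_0=0$. For $1\le i\le t$, define
$$A_i=S_{i-1}+x/t,\qquad w_i=\langle A_i,X_{iL}\rangle/m,\qquad S_i=A_i-w_iX_{iL}.$$
Then $S_t=x-\sum w_iX_{iL}$. The candidate has value $y=\sum w_iX_{iL+1}$, and is accepted if $\|S_t\|\le\eta$. Select an accepted candidate of highest level as before, and let $\pi^H$ be the predictor supplied by Lemma 3.4.

**Theorem 5.3.** *Let $B$ be a separable Hilbert space, and let $\nu$ satisfy A1. The following are equivalent.*

*(i) $\nu$ satisfies the spectral condition A4.*

*(ii) The predictor $\pi^H$ is strongly consistent for $(\rho,\nu*\kappa)$, for every stable $\rho$ and every perturbation $\kappa$.*

*(iii) $\nu*\kappa$ is predictable for every perturbation $\kappa$.*

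*If A4 fails, a perturbation violating (iii) can be found in any ball about zero.*

*Proof.* **(i) implies (ii).** In this part, $\varepsilon_i$ denotes the full innovation, with law $\nu*\kappa$. For $m\ge R^2$,
$$\|S_i\|^2\le\|A_i\|^2-mw_i^2,\qquad\|A_i\|^2\le\|S_{i-1}\|^2+2\langle A_i,x\rangle/t .$$
The first inequality gives $\|A_i\|\le i\|x\|/t\le\|x\|$ by induction. Summing the two gives
$$\|S_t\|^2+m\sum w_i^2\le\frac2t\sum\langle A_i,x\rangle\le2\|x\|^2.\tag{13}$$
We have $y-\rho x=-\rho S_t+\zeta$, where $\zeta=\sum w_i\varepsilon_{iL+1}$. Both $S_t$ and $\zeta$ are linear in $x$. By (13), replacing $x$ by the variable $x^\circ$ of Step 1 changes them by at most $c\sqrt n\|x-x^\circ\|=o(1)$. We make this replacement and condition on $x^\circ$, which is independent of the innovations up to time $N$.

Now $\zeta$ is a sum of martingale differences whose squared norms add up to at most $c/m$. Call level $m$ faulty if $\|\zeta\|>\eta$ for some $L$. Fact (F1) gives (8) for $m\ge R^2$. At any such level that is not faulty, an accepted candidate has error at most $K\eta+\eta+o(1)$.

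Put $\delta=\eta^2/(8+16R)$, and take $L,g,\Gamma$ from Lemma 3.5. The variables $v_i=mw_i^2$ lie in $[0,R^4/m]$. Let $\bar v_i$ be their conditional means given the past up to time $(i-1)L$. Then $\bar v_i\ge a_i^2/m$, where $a_i=\langle A_i,\Gamma A_i\rangle^{1/2}$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, the process $\exp\{mR^{-4}\sum_{i\le j}(\bar v_i/2-v_i)\}$ is a supermartingale. Therefore $\sum v_i\ge\sum a_i^2/(2m)-\delta$, except with probability $e^{-m\delta/R^4}\le cm^{-3}$. Outside that exceptional event, (3) and (13) give
$$\|S_t\|^2\le(1+2R)\delta+\sum_i\Big(\frac{2g(x^\circ)a_i}{t}-\frac{a_i^2}{2m}\Big)\le\frac{\eta^2}8+\frac{2m\,g(x^\circ)^2}{t}.$$
For a small constant $c_0$, this is at most $\eta^2/4$ whenever $m\le\Lambda_n:=c_0n/(1+g(x^\circ)^2)$. The candidate is then accepted. Step 4 of the proof of Theorem 5.1 applies with $m_1=R^2\vee e^L$ and with the integrable function $1+g^2$ in place of $\tau$. It yields (2).

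**(ii) implies (iii)** by definition.

**(iii) implies (i).** Suppose that A4 fails at $\eta$, and let $\varepsilon_i$ again have law $\nu$. Put $\sigma_r=2^{-r}\sigma$. At stage $r$, apply Lemma 3.7 with $\sigma_r$, taking $a$ to be the first unused eigenvector index. Put $H_r=\operatorname{span}(\phi_a,\dots,\phi_b)$ and $d_r=r\vee\dim H_r$. Call the next $d_r$ eigenvectors $u_{r,1},\dots,u_{r,d_r}$.

Take independent standard Gaussian vectors $G_{r,j}$ in $H_r$, and independent variables $U_{r,j}$ with density $\cos^2(\pi u/2)$ on $[-1,1]$. Put
$$\rho x=\sum_{r,j}d_r^{-1/2}\langle G_{r,j},x\rangle u_{r,j},\qquad\xi=\sum_{r,j}\sigma_rd_r^{-1/2}U_{r,j}u_{r,j}.$$
By (F3) and Borel–Cantelli, $\rho$ is a.s. bounded. Also $\rho^2=0$, so $\rho$ is stable. The law $\kappa$ of $\xi$ is a perturbation supported in the ball of radius $\sigma$, and (12) holds with $\rho$ in place of $\rho_\omega$.

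Let $\hat\pi$ be any predictor. Condition on $(\varepsilon_i)$, and suppose that $(n,v)$ satisfies (5) at stage $r$. Fix $j$ and consider the translation
$$G_{r,j}\mapsto G_{r,j}+\frac v4,\qquad U_{r,j,i}\mapsto U_{r,j,i}-\frac{\langle v,\varepsilon_{i-1}\rangle}{4\sigma_r}\quad(1\le i\le n),$$
where $U_{r,j,i}$ is the copy of $U_{r,j}$ in $\xi_i$. It leaves $X_1,\dots,X_n$ unchanged and increases $\langle G_{r,j},\varepsilon_n\rangle$ by more than $\eta/4$. So the event
$$\Omega_j=\big\{\,|d_r^{1/2}\langle\hat\pi_n,u_{r,j}\rangle-\langle G_{r,j},\varepsilon_n\rangle|\le\eta/8\,\big\}$$
is disjoint from its translate.

For a density $p$ with absolutely continuous square root,
$$\int\big(\sqrt{p(u+s)}-\sqrt{p(u)}\big)^2du\le s^2\int\big((\sqrt p)'\big)^2 .$$
The last integral is $1/4$ for the normal density and $\pi^2/4$ for the density of $U_{r,j}$. Squared Hellinger distance is subadditive over independent coordinates. By (5), its value for the translation is at most $(1+\pi^2)/64<1/4$. The total variation distance is then less than $1/2$, and so $\mathcal P(\Omega_j)\le3/4$.

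The expected fraction of the $\Omega_j$ that fail is at least $1/4$. Hence, with conditional probability at least $1/8$, at least one eighth of them fail. In that case $\|\hat\pi_n-\rho X_n\|^2\ge\eta^2/512$.

For every $r$, such an error therefore occurs at some $n\ge r$ with probability at least $1/16$. So it occurs infinitely often with probability at least $1/16$. By Fubini's theorem, $\hat\pi$ is not strongly consistent for some fixed stable $\rho$. ∎

## 6. Examples: Gaussian laws and wavelet series in Besov spaces

**Corollary 6.1.** *In every separable Banach space, and for every stable $\rho$, the predictor $\pi$ is strongly consistent if the innovation law is Gaussian, Gaussian conditioned on a ball about zero, or compactly supported.*

*Proof.* Let $Q$ be centred Gaussian, and let $A$ be the closed ball of radius $\eta/3$. Let $g(x)$ be the least value of $|h|$ with $x\in h+A$. For such an $h$, a single point of $h/2+A$ is an $(\eta,2)$-cover of $x$.

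The first inequality in (F2) gives $\tau^Q_{\eta,2}(x)\le ce^{g(x)^2/8}$, and the second gives $\int e^{g^2/4}dQ<\infty$. Gaussian innovations make $\mu$ Gaussian, so A3 holds with $M=p=2$.

If $\|x\|\le R$ and $\eta\le R$, then $h/2+A$ lies in the ball of radius $R$. The same bound on the cover time therefore holds for $Q$ conditioned on that ball, and Lemma 3.1 gives A2. The compactly supported case follows from Remark 3.1. ∎

Next let $(\psi_j)$ enumerate an orthonormal wavelet basis of $L^2([0,1])$. Let $b^0_{\infty,\infty}$ be its closed span in the Besov space $B^0_{\infty,\infty}([0,1])$, normed by the supremum of the coefficients. This is a separable version of the example of Ruiz-Medina and Álvarez-Liébana [2019]. It is isometric to $c_0$, so Theorem 5.2 applies.

**Independent coefficients.** Let $\varepsilon=\sum\beta_j\psi_j$, where the $\beta_j$ are independent and symmetric, $|\beta_j|\le1$, and $\beta_j\to0$ a.s. Put $p_j(u)=\mathcal P(|\beta_j|>u)$, with the convention $0/0=0$. Then A2 holds if and only if
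$$\text{for every }\eta>0\text{ there is }u\in(0,\eta)\text{ with }\sum_j\frac{p_j(\eta)}{p_j(u)}<\infty.\tag{14}$$

For necessity, let $M$ correspond to $\eta/2$ in A2, and put $u=\eta/(2M)$. Consider the event that the first innovation with $|\beta_j|>u$ has $|\beta_j|>\eta$. These events are independent, with probabilities $p_j(\eta)/p_j(u)$. Each produces an uncovered innovation, and one innovation accounts for only finitely many $j$. Borel–Cantelli gives (14).

For sufficiency, let $S=\{j:|x_j|>\eta\}$. Take $\lceil(|S|+s)\prod_{j\in S}2/p_j(u)\rceil$ draws. Except with probability $e^{-s}$, they realize every sign pattern on $S$ with all moduli above $u$. The convex hull of their restrictions to $S$ then contains $[-u,u]^S$. Averaging $s$ such groups, for a fixed large $s$, makes the independent coordinates outside $S$ smaller than $\eta$ with high probability, by Lemma 3.2(i). Hence
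$$\tau^\nu_{2\eta,1/u}(x)\le c\prod_{j\in S}\frac4{p_j(u)} .$$
The mean of the right side is at most $c\prod_j(1+4p_j(\eta)/p_j(u))$, which is finite under (14).

**The two criteria differ.** Let $\varepsilon=\beta\psi_I$, where the random index $I$ takes every value with positive probability. Given $I=j$, let $\beta$ be symmetric, with $|\beta|=1$ with probability $j^{-a}$ and $|\beta|=1/j$ otherwise. Here $a>0$.

In $L^2([0,1])$, the eigenvalue at $\psi_j$ is of order $\mathcal P(I=j)(j^{-a}+j^{-2})$. So A4 reads $\sum_jj^{-a}/(j^{-a}+j^{-2})<\infty$, which holds exactly when $a>3$.

In contrast, A2 fails for every $a$, both in $L^2$ and in $b^0_{\infty,\infty}$. The first occurrence of $\pm\psi_j$ is at distance at least $1-M/j$ from $M$ times the hull of its predecessors. For $a>3$, the same law thus meets the exact criterion in $L^2$ and violates it in $b^0_{\infty,\infty}$. Neither conclusion depends on the law of $I$, so neither is decided by how fast the eigenvalues decay.

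## 7. Final comments

The hull condition does not depend on the ambient space, and every separable Banach space embeds isometrically in $\mathcal C([0,1])$. For bounded innovations, it is therefore the weakest condition that is independent of the ambient space, survives perturbations, and guarantees strongly consistent prediction. The last example shows that a Hilbert space result cannot in general be carried over to the norm of $B$.

The converses concern perturbed laws and the class of all stable operators. They do not exclude prediction for a particular unperturbed law, or for a smaller class of operators. The exact criterion is not determined here for unbounded innovations, or for spaces such as $L^p$ with $1\le p<\infty$ and $p\ne2$. The predictors were designed to reach the existence threshold, and no claim is made about their finite-sample efficiency.
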